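\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{stat}{Statement}[section]
\DeclareMathOperator{\tr}{Trace}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}

\title{The Linear Pareto Frontier of Fair Learning:\\ A Short Proof and the Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Making a prediction less dependent on a sensitive variable costs accuracy, and one would like to know the exchange rate. The main theorem of Xu and Strohmer (JMLR, 2023) asserts that the Pareto frontier between $L^2$-loss and pairwise Wasserstein disparity is a line segment, traced by the geodesics to the Wasserstein barycenter. We show in a few lines, from the Pythagorean theorem and the Cauchy--Schwarz inequality, that the frontier never passes below the chord joining its endpoints, and we find all cases of equality. This has three consequences. (1) The whole theorem, in any dimension and for any number of groups, follows from the value it asserts for the disparity of the unconstrained predictor. (2) That value is correct for scalar outcomes, for two groups, and for Gaussian groups with commuting covariances. (3) Whenever that value is incorrect, the frontier is not a line segment. We give three Gaussian groups in the plane for which this happens. The theorem is therefore false in its printed generality, and our proof covers every distribution for which it is true.
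\end{abstract}

\section{Introduction}

Predictions made by learned models affect access to credit, education and employment, and they are often required to treat sensitive groups alike. A common form of this requirement is \emph{statistical parity} \cite{dwork}: the prediction should be independent of the sensitive variable. Under the $L^2$-loss, the best such prediction is obtained by transporting each group's distribution of the conditional expectation to the Wasserstein barycenter of these distributions \cite{chzhen,llr,xs}.

Exact parity may be too expensive, which leads to the study of the trade-off between loss and disparity. Chzhen and Schreuder \cite{cs} determined it for scalar outcomes and finitely many groups, with disparity measured by the distance to the barycenter. Xu and Strohmer \cite{xs} considered vector outcomes and a general sensitive variable, with disparity measured by the distances between pairs of groups, and they build on their result in \cite{xs2}. More recent work on scalar outcomes treats two groups whose labels are unavailable at prediction time \cite{lince} and constraints on the largest pairwise distance \cite{wzw}. Our aim is a short and complete proof of the Pareto frontier theorem of \cite{xs}, to the full extent that it holds.

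\subsection{The Optimization Problem and Its Claimed Solution}\label{s:problem}

Let $X$, $Y$ and $Z$ be the independent, dependent and sensitive variables. Here $Y$ is square-integrable with values in $\R^d$, and $Z$ has law $\lambda$ on a Polish space $\ZZ$. Write $\law(S_z)$ for the conditional law of a random vector $S$ given $Z=z$, and put
\[
\eta:=\E(Y|X,Z),\qquad \mu_z:=\law(\eta_z).
\]
As in \cite{xs}, we assume throughout that the \emph{marginals} $\mu_z$ are absolutely continuous for $\lambda$-a.e.\ $z$. A \emph{learning outcome} is a random vector $U=f(X,Z)$ in $\R^d$ with $f$ measurable. Its loss and its Wasserstein disparity are
\[
L(U):=\|\eta-U\|_2,\qquad
D(U):=\Big(\int_{\ZZ^2}\W^2\big(\law(U_z),\law(U_{z'})\big)\,d\lambda(z)\,d\lambda(z')\Big)^{1/2}.
\]

\begin{prob}[Least loss at a given disparity]\label{p:pareto}
For $\delta\ge0$, minimize $\|Y-U\|_2^2=\|Y-\eta\|_2^2+L(U)^2$ over the learning outcomes with $D(U)\le\delta$.
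\end{prob}

Let $\bar\mu$ be the barycenter of $\{\mu_z\}_z$, and let $T(\cdot,z)$ be the optimal map from $\mu_z$ to $\bar\mu$. Set
\[
\bar\eta:=T(\eta,Z),\qquad \eta_t:=(1-t)\eta+t\bar\eta,\qquad V:=L(\bar\eta),\qquad D_0:=D(\eta).
\]
In this notation the main theorem of \cite{xs} reads as follows.

\begin{stat}[{Linear Pareto frontier, \cite[Theorem 4.1]{xs}}]\label{st:xs}
\leavevmode
\begin{itemize}
\item[(a)] Every learning outcome satisfies $V\le L(U)+\frac1{\sqrt2}D(U)$.
\item[(b)] Equality holds if and only if $U=\eta_t$ for some $t\in[0,1]$.
\item[(c)] $L(\eta_t)=tV$ and $D(\eta_t)=(1-t)D_0=\sqrt2(1-t)V$ for all $t\in[0,1]$.
\end{itemize}
\end{stat}

\subsection{Challenges and Contributions}

The existing arguments leave three difficulties.

\begin{enumerate}
\item They pass through the geometry of Wasserstein space. The proofs in \cite[Appendix B]{xs} and \cite[Lemma 4.3]{cs} both form the barycenter of every competing outcome, use constant-speed geodesics, and need an auxiliary argument that the barycenter stays fixed along those geodesics. The proof in \cite{xs} also does not address the ``only if'' part of (b).

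\item They control the distance to the barycenter, not $D$. To pass from one to the other, \cite{xs} invokes the identity
\begin{equation}\label{eq:false}
\int_{\ZZ^2}\W^2(\nu_z,\nu_{z'})\,d\lambda(z)\,d\lambda(z')=2\int_\ZZ\W^2(\nu_z,\bar\nu)\,d\lambda(z)
\end{equation}
for the marginals $\nu_z$ of every competitor and their barycenter $\bar\nu$. But Wasserstein space is curved when $d\ge2$ \cite{pz}, and pairwise and barycentric objectives are known to differ there \cite{zcy}. It would not suffice to assume \eqref{eq:false} for the data, because the competitors are arbitrary.

\item The statement is itself affected. At $t=0$, part (c) asserts
\begin{equation}\label{eq:flat}
D_0=\sqrt2\,V,
\end{equation}
which is \eqref{eq:false} for the family $\{\mu_z\}_z$.
\end{enumerate}

We answer them in the same order.

\begin{enumerate}
\item Theorem \ref{th:main} proves $L(U)/V+D(U)/D_0\ge1$ by splitting one squared $L^2$-norm into three inner products. The equality cases are read off from the same lines. The proof needs no barycenter other than $\bar\mu$, no displacement interpolation, and no result of \cite{xs}.

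\item The argument works directly with $D$ and never uses \eqref{eq:false}. It shows that Statement \ref{st:xs} is \emph{equivalent} to its own special case \eqref{eq:flat}. Proposition \ref{pr:cases} verifies \eqref{eq:flat} for $d=1$, for two groups, and for commuting Gaussian marginals.

\item Proposition \ref{pr:counter} gives data for which \eqref{eq:flat} fails and no $\eta_t$ with $0<t<1$ is Pareto optimal. So \emph{Statement \ref{st:xs} is false as printed, and we do not prove it in that form}. Besides proving it whenever it is true, we give two versions that need no added hypothesis: Theorem \ref{th:main} keeps $D$ and corrects the constant, while Proposition \ref{pr:bary} keeps the constant and changes $D$.
\end{enumerate}

To our knowledge, Theorem \ref{th:main} is new and the failure of Statement \ref{st:xs} has not been recorded. Remark \ref{r:credit} lists the earlier ideas behind the proof. The results of \cite{xs} on affine maps and data representation are outside our scope.

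\subsection{Setting and Notation}

We write $|\cdot|$ for the Euclidean norm, $\langle A,B\rangle:=\E(A^\top B)$ and $\|A\|_2:=\langle A,A\rangle^{1/2}$. The symbol $\perp$ denotes independence, and equalities between random vectors hold almost surely. The set $\mathcal P_2$ consists of the probability measures on $\R^d$ with finite second moment, and $\W(\mu,\nu)$ is the least value of $\|A-B\|_2$ over couplings $A\sim\mu$, $B\sim\nu$.

All our assertions about $U$ depend only on the joint law of $(\eta,U,Z)$, so we may realize this triple on any convenient probability space. If $U\notin L^2$, then $L(U)=\infty$ and our lower bounds hold strictly. If $V=0$, then $\eta_t=\eta\perp Z$ for all $t$ and Statement \ref{st:xs} is immediate. We therefore assume that $U\in L^2$ and $V>0$. The marginals are then not almost all equal, so $D_0>0$.

\subsection{Paper Organization}

Section \ref{s:prelim} states the standard facts we use and expresses $D$ as an $L^2$-distance. Section \ref{s:fair} treats exact parity. Section \ref{s:pareto} proves the main theorem. Section \ref{s:range} examines condition \eqref{eq:flat}, with the supporting computations in Appendix \ref{a:range}.

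\section{Preliminaries on Optimal Transport}\label{s:prelim}

\subsection{Optimal Maps and Barycenters}

We use three published facts. They are the ones already needed to define $\bar\eta$.

\begin{itemize}
\item[(F1)] If $\mu,\nu\in\mathcal P_2$ and $\mu$ is absolutely continuous, then their optimal coupling is unique. It is induced by a map, namely the $\mu$-a.e.\ unique gradient of a convex function that pushes $\mu$ to $\nu$ \cite{brenier}, \cite[Theorem 2.12]{topics}.
\item[(F2)] If $\{\nu_z\}_z$ is a measurable family with $\iint|y|^2d\nu_z(y)\,d\lambda(z)<\infty$, then $\nu\mapsto\int\W^2(\nu_z,\nu)\,d\lambda(z)$ has a minimizer in $\mathcal P_2$, called a barycenter. It is unique if almost every $\nu_z$ is absolutely continuous \cite[Theorem 2 and Proposition 6]{ll}.
\item[(F3)] If two measures in $\mathcal P_2$ depend measurably on a parameter, then an optimal coupling between them can be chosen measurably in that parameter \cite[Corollary 5.22]{villani}.
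\end{itemize}

By (F1), (F3) and disintegration, $T$ can be taken jointly measurable. Since $\law(\bar\eta_z)=\bar\mu$ for a.e.\ $z$, we have $\bar\eta\perp Z$. Also $V^2=\int\W^2(\mu_z,\bar\mu)\,d\lambda(z)$.

\subsection{Matched Copies}

\begin{defi}[Matched copy]
A matched copy of $(S,Z)$ is a pair $(S',Z')$ with the same law, defined on the same probability space, such that $Z'\perp(S,Z)$ and $Z\perp(S',Z')$.
\end{defi}

Equivalently, $(Z,Z')$ has law $\lambda\otimes\lambda$ and, given $(Z,Z')=(z,z')$, the pair $(S,S')$ is a coupling of $\law(S_z)$ and $\law(S_{z'})$. By (F3) these couplings can all be chosen optimal. Hence, for $S\in L^2$,
\begin{equation}\label{eq:match}
D(S)=\min\big\{\|S-S'\|_2:\ (S',Z')\text{ is a matched copy of }(S,Z)\big\}.
\end{equation}

\section{Projection Characterization of the Fair Learning Outcome}\label{s:fair}

The first part of the next lemma is the known barycenter characterization of exact parity \cite{chzhen,llr,xs}. We need it for random vectors that may not be functions of $(X,Z)$, and we include the proof.

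\begin{lem}[Distance to a fair random vector]\label{l:fair}
Let $F\in L^2$ be any random vector in $\R^d$ with $F\perp Z$. Then
\begin{itemize}
\item[(i)] $\|\eta-F\|_2\ge V$, with equality only if $F=T(\eta,Z)$;
\item[(ii)] $D(U)\le\sqrt2\,\|U-F\|_2$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Given $Z=z$, the pair $(\eta,F)$ couples $\mu_z$ with $\law(F)$. So
\[
\|\eta-F\|_2^2\ge\int_\ZZ\W^2(\mu_z,\law(F))\,d\lambda(z)\ge V^2 .
\]
Equality forces $\law(F)=\bar\mu$ by (F2), and then $F=T(\eta,Z)$ by (F1).

(ii) Let $(U',Z')$ be a conditionally independent copy of $(U,Z)$ given $F$. Since $F\perp Z$, the conditional law of $Z'$ given $(U,Z,F)$ is $\lambda$, and symmetrically for $Z$. The copy is thus matched, and \eqref{eq:match} gives
\[
D(U)^2\le\|U-U'\|_2^2=2\|U-\E(U|F)\|_2^2\le2\|U-F\|_2^2.\qedhere
\]
\end{proof}

Taking $U=\eta_t$ and $F=\bar\eta$, we obtain
\begin{equation}\label{eq:path}
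L(\eta_t)=tV,\qquad D(\eta_t)\le\sqrt2(1-t)V,\qquad\text{and in particular}\quad D_0\le\sqrt2\,V .
\end{equation}

\section{Chord Characterization of the Pareto Frontier}\label{s:pareto}

In the $(L,D)$-plane the frontier runs from $(0,D_0)$, attained by $\eta$, to $(V,0)$, attained by $\bar\eta$. The main result compares it with the chord between these two points.

\begin{thm}[Chord inequality and its equality cases]\label{th:main}
Every learning outcome $U$ satisfies
\begin{equation}\label{eq:chord}
\frac{L(U)}{V}+\frac{D(U)}{D_0}\ \ge\ 1 .
\end{equation}
\begin{itemize}
\item[1.] If $D_0=\sqrt2V$, equality holds exactly for $U=\eta_t$, $t\in[0,1]$, and all of Statement \ref{st:xs} is true.
\item[2.] If $D_0<\sqrt2V$, equality holds exactly for $U=\eta$ and $U=\bar\eta$, and each part of Statement \ref{st:xs} is false.
\end{itemize}
\end{thm}

\begin{proof}
\emph{The inequality.} Write $L=L(U)$ and $D=D(U)$. By \eqref{eq:match}, choose a matched copy of $(U,Z)$ with $\|U-U'\|_2=D$. Let $\kappa$ be the conditional law of $\eta$ given $(U,Z)$. Given $(U,Z,U',Z')$, draw $\eta$ from $\kappa(\cdot|U,Z)$ and, independently, $\eta'$ from $\kappa(\cdot|U',Z')$. Then $(\eta',U',Z')$ is a matched copy of $(\eta,U,Z)$. Put
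\[
a:=\|\eta-\eta'\|_2,\qquad M:=\E(\eta'\,|\,\eta,U,Z).
\]
We have $a\ge D_0>0$ by \eqref{eq:match}. As a function of $(\eta,U,Z)$, the vector $M$ is independent of $Z'$. The Pythagorean theorem and Lemma \ref{l:fair}(i), applied to $(\eta',Z')$, give
\begin{equation}\label{eq:pyth}
a^2=\|\eta-M\|_2^2+\|\eta'-M\|_2^2\ \ge\ \|\eta-M\|_2^2+V^2\ \ge\ 2V\|\eta-M\|_2 .
\end{equation}
By conditioning on $(\eta,U,Z)$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\langle\eta-U,\eta-\eta'\rangle=\langle\eta-U,\eta-M\rangle\ \le\ L\,\|\eta-M\|_2\ \le\ \frac{La^2}{2V}.
\end{equation}
The same bound holds with the two copies exchanged. Therefore
\begin{equation}\label{eq:sum}
\begin{aligned}
a^2&=\langle\eta-U,\eta-\eta'\rangle+\langle\eta'-U',\eta'-\eta\rangle+\langle U-U',\eta-\eta'\rangle\\
&\le\frac{La^2}{V}+Da\ \le\ a^2\Big(\frac LV+\frac D{D_0}\Big),
\end{aligned}
\end{equation}
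which is \eqref{eq:chord}.

\emph{Necessity for equality.} Suppose that equality holds in \eqref{eq:chord}, and let $t:=L/V\in[0,1]$. If $t=0$, then $U=\eta$. If $t>0$, then every inequality in \eqref{eq:pyth}--\eqref{eq:sum} is an equality, so
\[
\|\eta'-M\|_2=V,\qquad\|\eta-M\|_2=V,\qquad\eta-U=t(\eta-M).
\]
By Lemma \ref{l:fair}(i), the first identity gives $M=T(\eta',Z')$, whence $M\perp Z$. By the same lemma, the second now gives $M=\bar\eta$. The third then says $U=\eta_t$. If moreover $t<1$, then $D>0$, and the last step of \eqref{eq:sum} forces $D_0=a$, while \eqref{eq:pyth} gives $a=\sqrt2V$.

\emph{Sufficiency for equality.} The outcomes $\eta$ and $\bar\eta$ always give equality. If $D_0=\sqrt2V$, then \eqref{eq:path} gives $D(\eta_t)\le(1-t)D_0$ and \eqref{eq:chord} gives the reverse inequality. So every $\eta_t$ gives equality and (c) holds. In this case \eqref{eq:chord} is (a) divided by $V$, so (a) and (b) hold too. If $D_0<\sqrt2V$, then $U=\eta_0$ violates (a), (b) and (c).
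\end{proof}

\begin{rema}[Intuition of Theorem \ref{th:main}]
If each marginal were a point mass, $\eta'$ would be an independent copy of $\eta$. For outcomes that are constant on each group, $M$ would be the mean of $\eta$, and \eqref{eq:sum} would be the usual proof of the triangle inequality for standard deviations. For general marginals, a matching that is optimal for $U$ may be poor for $\eta$, so $a$ can exceed $D_0$. This does no harm, because every term in \eqref{eq:sum} is bounded by a multiple of $a^2$, and $a^2$ cancels.
\end{rema}

\begin{rema}[Sources of the ideas]\label{r:credit}
The vector $M$ is an averaged barycentric projection. The same averaging, applied to optimal maps, is the basic step of the barycenter algorithms in \cite{alvarez,zp}. Lifting a random pair of measures to random vectors, in order to use Hilbert space inequalities, is in the spirit of the Markov type bounds for Wasserstein spaces in \cite{ann,zolotov}.
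\end{rema}

\begin{coro}[Solution to Problem \ref{p:pareto}]\label{c:pareto}
If $D_0=\sqrt2V$, then the unique solution to Problem \ref{p:pareto} is $\eta_t$ with $t=\max\{0,1-\delta/D_0\}$.
\end{coro}

\begin{proof}
If $\delta\ge D_0$, then $\eta$ is feasible. Otherwise $D(\eta_t)=\delta$, and \eqref{eq:chord} gives $L(U)\ge tV$ for every feasible $U$. If $L(U)=tV$, then \eqref{eq:chord} is an equality, so $U=\eta_t$.
\end{proof}

\section{Range of Validity of the Linear Frontier}\label{s:range}

\subsection{The Case of Compatible Marginals}

Condition \eqref{eq:flat} involves only the data. It holds when all the marginals can be coupled optimally at once, a form of the compatibility studied in \cite{boissard,pz}. Nothing is required of the competing outcomes.

\begin{prop}[Sufficient conditions for a linear frontier]\label{pr:cases}
Condition \eqref{eq:flat}, and hence Statement \ref{st:xs}, holds in each of the following cases: (1) $d=1$; (2) $Z$ takes two values; (3) the $\mu_z$ are non-degenerate Gaussians with commuting covariance matrices.
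\end{prop}

\begin{proof}
See Appendix \ref{a:cases}.
\end{proof}

The sensitive variable is binary in all the experiments of \cite{xs}, so the obstruction described next does not arise in them.

\subsection{A Counterexample with Gaussian Marginals}

Let $Z$ be uniform on $\{0,1,2\}$, let $X\sim\mathcal N(0,I_2)$ be independent of $Z$, and set
\begin{equation}\label{eq:example}
Y:=\big(I+\tfrac12R_Z\big)X,\qquad
R_k:=\begin{pmatrix}\cos\frac{2\pi k}3&\sin\frac{2\pi k}3\\[2pt] \sin\frac{2\pi k}3&-\cos\frac{2\pi k}3\end{pmatrix}.
\end{equation}
Each $R_k$ is a reflection. So $\eta=Y$ has non-degenerate Gaussian marginals, and the hypotheses of \cite[Theorem 4.1]{xs} are met.

\begin{prop}[Failure of the linear frontier]\label{pr:counter}
For the data \eqref{eq:example},
\[
D_0^2=\tfrac23\big(5-\sqrt{13}\big)<1=2V^2 ,
\]
so Statement \ref{st:xs} is false. Moreover, for every $0<t<1$, some learning outcome has the same loss as $\eta_t$ and strictly smaller disparity.
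\end{prop}

\begin{proof}
See Appendix \ref{a:counter}.
\end{proof}

The second assertion shows that no change of constants can make the geodesics Pareto optimal for $D$ in general. When $D_0<\sqrt2V$, we have the lower bound \eqref{eq:chord} and the upper bound \eqref{eq:path} for the frontier, but we do not determine it.

\subsection{The Case of Barycentric Disparity}

Statement \ref{st:xs} becomes true for all data if disparity is defined by the right side of \eqref{eq:false}:
\[
\bar D(U):=\Big(2\min_{\nu\in\mathcal P_2}\int_\ZZ\W^2(\law(U_z),\nu)\,d\lambda(z)\Big)^{1/2}.
\]
Up to normalization, this is the measure of Chzhen and Schreuder. The triangle inequality below is theirs \cite[Lemma 4.3]{cs}, and it also opens the proof in \cite{xs}. Applying it in $L^2$ makes geodesics unnecessary and yields the equality cases.

\begin{prop}[Linear frontier for the barycentric disparity]\label{pr:bary}
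Statement \ref{st:xs} holds with $D$ replaced by $\bar D$ and $D_0$ by $\bar D(\eta)$.
\end{prop}

\begin{proof}
By (F2) and (F3), on an enlarged probability space there is $F\perp Z$ with $\bar D(U)=\sqrt2\|U-F\|_2$. Lemma \ref{l:fair}(i) gives
\[
V\le\|\eta-F\|_2\le\|\eta-U\|_2+\|U-F\|_2 ,
\]
which is (a). Equality forces $F=\bar\eta$ and places $U$ on the segment from $\eta$ to $F$ in $L^2$. Conversely, the choice $\nu=\bar\mu$ gives $\bar D(\eta_t)\le\sqrt2\|\eta_t-\bar\eta\|_2=\sqrt2(1-t)V$, and (a) gives the reverse inequality.
\end{proof}

\appendix
\section{Appendix: Proof of Results in Section \ref{s:range}}\label{a:range}

\subsection{Proof of Proposition \ref{pr:cases}}\label{a:cases}

In each case there is a jointly measurable family $\xi_z\sim\mu_z$ on one probability space such that every pair $(\xi_z,\xi_{z'})$ is an optimal coupling.
\begin{itemize}
\item[(1)] Evaluate the quantile functions of the $\mu_z$ at a common uniform variable. The resulting couplings are monotone, hence optimal.
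\item[(2)] Take an optimal coupling of the two marginals.
\item[(3)] If $\mu_z=\mathcal N(m_z,\Sigma_z)$, take $\xi_z=m_z+\Sigma_z^{1/2}G$ with $G\sim\mathcal N(0,I)$. By commutativity, $\Sigma_{z'}^{1/2}\Sigma_z^{-1/2}$ is symmetric positive definite. The affine map sending $\xi_z$ to $\xi_{z'}$ is therefore optimal by (F1).
\end{itemize}
Let $\bar\xi:=\int\xi_z\,d\lambda(z)$. The minimality of $\bar\mu$ and the variance identity in the Hilbert space $L^2$ give
\[
2V^2\le2\int_\ZZ\|\xi_z-\bar\xi\|_2^2\,d\lambda(z)=\int_{\ZZ^2}\|\xi_z-\xi_{z'}\|_2^2\,d\lambda(z)\,d\lambda(z')=D_0^2 .
\]
The reverse inequality is in \eqref{eq:path}. \qed

\subsection{Proof of Proposition \ref{pr:counter}}\label{a:counter}

We use $R_k^2=I$, $\tr R_k=0$, $\sum_kR_k=0$, and $\tr(R_jR_k)=-1$ for $j\ne k$.

\emph{The barycenter.} The random matrix $A:=I+\frac12R_Z$ is positive definite and has mean $I$. Each of $X$ and $\bar\eta$ is independent of $A$, so
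\[
2\langle\eta,\bar\eta\rangle=2\E(X^\top A\bar\eta)\le\E(X^\top AX)+\E(\bar\eta^\top A\bar\eta)=\|X\|_2^2+\|\bar\eta\|_2^2 .
\]
Hence $V^2\ge\|\eta\|_2^2-\|X\|_2^2=\frac52-2=\|\eta-X\|_2^2$. Lemma \ref{l:fair}(i) with $F=X$ now gives $V^2=\frac12$ and $\bar\eta=X$.

\emph{The disparity.} For $\alpha>\beta\ge0$, let $B_k:=\alpha I+\beta R_k$ and $U_{\alpha,\beta}:=B_ZX$. Then $\eta_t=U_{1,(1-t)/2}$. The formula for the distance between Gaussians \cite{dl} states that
\[
\W^2\big(\mathcal N(0,B_j^2),\mathcal N(0,B_k^2)\big)=\tr B_j^2+\tr B_k^2-2\tr C^{1/2},\qquad C:=B_jB_k^2B_j .
\]
Here $B_k^2=(\alpha^2+\beta^2)I+2\alpha\beta R_k$. For $j\ne k$ this gives $\tr C=2\alpha^4+2\beta^4$, and also $\sqrt{\det C}=(\alpha^2-\beta^2)^2$. A positive definite $2\times2$ matrix satisfies $(\tr C^{1/2})^2=\tr C+2\sqrt{\det C}$. Two independent labels differ with probability $\frac23$, so
\begin{equation}\label{eq:Dab}
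D(U_{\alpha,\beta})^2=\tfrac83\Big(\alpha^2+\beta^2-\sqrt{\alpha^4-\alpha^2\beta^2+\beta^4}\Big).
\end{equation}
At $(\alpha,\beta)=(1,\frac12)$ we get $D_0^2=\frac23(5-\sqrt{13})$, which is less than $1$ because $\sqrt{13}>\frac72$.

\emph{Improving on the geodesic.} Fix $0<t<1$. We have $L(U_{\alpha,\beta})^2=2(1-\alpha)^2+2(\frac12-\beta)^2$. The level set of $L$ through $(1,\frac{1-t}2)$ is thus a circle, and its tangent at that point is parallel to the $\alpha$-axis. By \eqref{eq:Dab},
\[
\frac{\partial}{\partial\alpha}D(U_{\alpha,\beta})^2=\frac{16\alpha}3\Bigg(1-\frac{\alpha^2-\frac12\beta^2}{\sqrt{(\alpha^2-\frac12\beta^2)^2+\frac34\beta^4}}\Bigg)>0\qquad\text{for }\beta>0 .
\]
A short move along the circle toward smaller $\alpha$ therefore keeps $L$ fixed and strictly lowers $D$. \qed

\end{document}
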